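\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{booktabs,array,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Rbar}{\overline R}
\newcommand{\dPCR}{\mathrm{dPCR}}
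\newcommand{\PCR}{\mathrm{PCR}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{De-floored Principal Component Regression without\\
Eigenvector Perturbation: Two Risk Bounds from One Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many weak covariates can add an almost constant floor to the eigenvalues that
principal component regression (PCR) inverts. For Gaussian designs,
\citet{zhao2026a} proved a risk lower bound for PCR that holds at every rank,
and an upper bound for de-floored PCR (dPCR), which subtracts the floor. We
give a short proof of this theorem at full strength, with explicit constants.
Both estimators satisfy the same linear equation for the error in the leading
coefficients. For dPCR the equation is square and its matrix has a bounded
inverse, which gives the upper bound. For PCR, one inner product gives the
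lower bound. The proof needs no Davis--Kahan theorem, no perturbation of a
pseudoinverse and no exact risk decomposition. It also shows that the second
effective dimension in the original statement, and the assumption made on it
for asymptotic separation, can be dropped.
\end{abstract}

\section{Introduction}
\label{sec:intro}

PCR divides each retained component of the response by a sample eigenvalue.
Suppose that the signal lies in the first $h$ population eigendirections, the
head, and that the remaining directions, the tail, are numerous and weak. The
tail then contributes roughly $aI_n$ to the sample Gram matrix, where $a$ is
its total variance divided by $n$. Every denominator is too large by about
$a$, however many components are kept. De-floored PCR subtracts this floor
before dividing.

The main theorem of \citet[Theorem~4.4]{zhao2026a} makes this precise through
an upper bound for dPCR and a lower bound for PCR at all ranks. Most of its
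proof serves to compare the truncated inverse used by dPCR with the
pseudoinverse of the head Gram matrix, and to convert that comparison into a
risk bound. The two operators have different ranges, so the rotation of an
eigenspace must be controlled first.

The comparison can be avoided. In the coordinates of the retained sample
eigenvectors, the definition of either estimator gives
\[
M(\widehat\beta_H-\beta_H^\star)=\xi-N\theta .
\]
Here $M$ is the head design, $\xi$ is the noise, $\theta$ is the dual
coefficient vector, and $N$ is what remains of the tail Gram matrix after
subtraction. For dPCR, $N$ is small and $MM^\top+N$ is the diagonal matrix of
corrected eigenvalues, so $MM^\top$ is bounded below. At rank $h$ the matrix
$M$ is \emph{square}, so $M^\top M$ obeys the same lower bound and the head
error is small. For PCR, $N$ is close to $aI$, and the same equation forces the
head error to be large.

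This paper contributes the following.
\begin{enumerate}[leftmargin=2em,itemsep=0.3em]
\item We derive both halves of Zhao's theorem from this equation. The
deterministic argument uses eigenvalue monotonicity, the equality of the
singular values of a square matrix and its transpose, and elementary
inequalities.
\item We control the tail with one width. As a result, dPCR separates from PCR
asymptotically without any assumption on the second effective dimension.
\item We show that the argument applies unchanged to an estimated floor. A
short addition removes the head condition number from the upper bound.
\end{enumerate}

\paragraph*{Organization}
Section~\ref{sec:related} describes earlier work and what is borrowed from it.
Section~\ref{sec:setup} defines the estimators and derives the equation.
Section~\ref{sec:sharp} states the results, and Section~\ref{sec:discussion}
discusses their scope. The proof of the theorem is completed in
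Appendices~\ref{app:statements} and~\ref{app:main}.

\section{Related work and what is new}
\label{sec:related}

\paragraph*{Floors and their removal}
The head--tail split, and the view of the tail as an implicit ridge penalty,
come from the study of benign overfitting \citep{bartlett2020,tsigler2023}.
\citet{hucker2023} analyze the corresponding eigenvalue bias in PCR.
\citet{yata2012} correct sample eigenvalues in principal component analysis
by subtracting an average of the trailing ones, and \citet{dicker2013} correct
rank-one PCR in a one-factor model. The estimator, the theorem and the plug-in
guarantee considered here are due to \citet{zhao2026a}.

\paragraph*{Existing proof methods}
The only earlier proof of the theorem that we know is the original one.
Table~\ref{tab:comparison} compares it with ours. Two later papers treat
neighbouring questions. \citet{zhao2026b} removes the floor by negatively
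shifted gradient descent, using invariant graphs and Duhamel's formula.
\citet{kim2026} bound the risk of general spectral filters using Schur
multipliers and matrix divided differences. Their PCR lower bound is in
expectation at a fixed threshold, whereas the one needed here holds for all
ranks on a single event.

\begin{table}[!tbp]
\centering
\small
\caption{The steps of the two proofs. Statement numbers in the middle column
refer to \citet{zhao2026a}.}
\label{tab:comparison}
\vspace{0.35em}
\begin{tabular}{>{\raggedright\arraybackslash}p{0.17\linewidth}
>{\raggedright\arraybackslash}p{0.42\linewidth}
>{\raggedright\arraybackslash}p{0.31\linewidth}}
\toprule
Step & Original proof & This proof\\
\midrule
Eigenvalues & Gap between the $h$th and $(h+1)$st
& Lower bound on the $h$th\\
Eigenvectors & Davis--Kahan theorem (Prop.~A.2) & Not needed\\
Truncated inverse & Perturbation about the head pseudoinverse (Prop.~A.2)
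& Not needed\\
dPCR risk & Four-term identity and transfer to the population metric
(Prop.~A.2, Lemma~A.6) & One pathwise inequality, \eqref{eq:pathwise}\\
PCR risk & Ordering of matrix inverses and an SVD of the head (Lemma~A.6)
& One inner product, \eqref{eq:inner}\\
Concentration & Net argument, two tail widths
& Same net argument, one width\\
\bottomrule
\end{tabular}
\end{table}

\paragraph*{Borrowed ideas and the novelty boundary}
We keep Zhao's design event and the standard net argument that verifies it.
Our lower bound expresses the same shrinkage effect as the original one.
Working from a linear equation for the head block of an estimator is a device
of \citet{tsigler2023} for ridge regression. In factor analysis it is familiar
that factors need only be recovered up to an invertible matrix
\citep{bai2003,fan2022}, and $M$ plays that role here. What is new is the use
of equation~\eqref{eq:key}, together with the squareness of $M$, to replace the
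perturbation analysis.

\section{Setup, estimators, and the head equation}
\label{sec:setup}

Let $y=X\beta^\star+\varepsilon$, where $X\in\R^{n\times p}$ has rank $n$ and
$\varepsilon\sim N(0,\sigma_\varepsilon^2I_n)$ is independent of $X$. The
vector $\beta^\star$ is fixed; if it is random and independent of
$(X,\varepsilon)$, condition on it. Rotating the features changes none of the
risks below, so we take the population covariance to be
$\Sigma=\diag(\lambda_1,\ldots,\lambda_p)$ with nonincreasing entries. Set
\[
\Risk(\widehat\beta)
=(\widehat\beta-\beta^\star)^\top\Sigma(\widehat\beta-\beta^\star),
\qquad
\Rbar_X(\widehat\beta)=\E_\varepsilon\{\Risk(\widehat\beta)\mid X\}.
\]
Subscripts $H$ and $T$ denote the first $h$ and the last $p-h$ coordinates.
Thus $X=[X_H\;X_T]$ and $\Sigma=\diag(\Lambda_H,\Lambda_T)$. As in Zhao's
theorem, $\beta_T^\star=0$ throughout. Write
\[
S_H=\frac{X_H^\top X_H}{n},\qquad
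K_T^{(1)}=\frac{X_TX_T^\top}{n},\qquad
K_T^{(2)}=\frac{X_T\Lambda_TX_T^\top}{n}.
\]
Let $\widehat\mu_1\ge\cdots\ge\widehat\mu_n>0$ be the eigenvalues of
$K=XX^\top/n=X_HX_H^\top/n+K_T^{(1)}$, with orthonormal eigenvectors
$\widehat u_i$. The matching unit eigenvectors of $X^\top X/n$ are
$\widehat v_i=X^\top\widehat u_i/\sqrt{n\widehat\mu_i}$.

\begin{definition}[PCR and dPCR]
For $1\le r\le n$ and $0\le a_0<\widehat\mu_r$, put
\begin{equation}
\widehat\beta_{\dPCR}(a_0,r)
=\sum_{i=1}^r\frac{\widehat v_i^\top X^\top y/n}{\widehat\mu_i-a_0}\,
\widehat v_i
=\frac{X^\top}{n}\sum_{i=1}^r
\frac{\widehat u_i\widehat u_i^\top y}{\widehat\mu_i-a_0}.
\label{eq:estimator}
\end{equation}
Ordinary PCR is $\widehat\beta_{\PCR}(r)=\widehat\beta_{\dPCR}(0,r)$, with
$\widehat\beta_{\PCR}(0)=0$. The pair $(a_0,r)$ is \emph{admissible} for a
margin $g_n>0$ if $\widehat\mu_r-a_0\ge g_n$.
\end{definition}

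\subsection{The mechanism: one equation for both estimators}
\label{sec:equation}

Fix $(a_0,r)$ and let $\widehat\beta$ be the estimator \eqref{eq:estimator}.
With $U=[\widehat u_1\cdots\widehat u_r]$ and
$D=\diag(\widehat\mu_i-a_0)_{i\le r}$, define
\[
M=\frac{U^\top X_H}{\sqrt n}\in\R^{r\times h},\qquad
N=U^\top(K_T^{(1)}-a_0I_n)U,\qquad
\xi=\frac{U^\top\varepsilon}{\sqrt n},\qquad
\theta=\frac{D^{-1}U^\top y}{\sqrt n}.
\]
Then $D=U^\top(K-a_0I_n)U$, $\widehat\beta=X^\top U\theta/\sqrt n$ and
$y=X_H\beta_H^\star+\varepsilon$. These three facts give, in order,
\begin{equation}
D=MM^\top+N,\qquad
\widehat\beta_H=M^\top\theta,\qquad
D\theta=M\beta_H^\star+\xi.
\label{eq:three}
\end{equation}
Substituting the first two identities into the third shows that the head error
$e=\widehat\beta_H-\beta_H^\star$ satisfies
\begin{equation}
\boxed{\,Me=\xi-N\theta.\,}
\label{eq:key}
\end{equation}

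\section{Risk bounds under a sharp floor}
\label{sec:sharp}

The model is that of Assumptions~4.1 and~4.2 in \citet{zhao2026a}.

\begin{assumption}[Gaussian head and tail]
\label{ass:model}
We have $1\le h<n\le p-h$ and $X=[Z_H\;Z_T]\Sigma^{1/2}$, where $[Z_H\;Z_T]$
has independent $N(0,1)$ entries. Also $\lambda_p>0$,
$\lambda_h>\lambda_{h+1}$ and $\lambda_1\le C_H\lambda_h$.
\end{assumption}

Put $T_k=\sum_{j>h}\lambda_j^k$ and
\[
a=\frac{T_1}{n},\qquad
\kappa=\frac{\lambda_h}{a},\qquad
d_1=\frac{T_1^2}{T_2},\qquad
E_H=\beta_H^{\star\top}\Lambda_H\beta_H^\star,\qquad
V_H=\frac{\sigma_\varepsilon^2h}{n}.
\]
For $t\ge0$, the relative fluctuations of the head and the tail are measured by
\[
r_H(t)=\sqrt{\frac{h+t}{n}}+\frac{h+t}{n},
\qquad
q_1(t)=\sqrt{\frac{n+t}{d_1}}+\frac{(n+t)\lambda_{h+1}}{T_1}.
\]

\begin{theorem}[Zhao's theorem, with explicit constants]
\label{thm:main}
Let Assumption~\ref{ass:model} hold with $\beta_T^\star=0$. Suppose that
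$r_H(t)\le1/18$, $q_1(t)\le\min(\kappa,1)/72$ and $g_n\le3\lambda_h/8$. Then,
with probability at least $1-6e^{-t}$, the pair $(a,h)$ is admissible and
\begin{align}
\Rbar_X\{\widehat\beta_{\dPCR}(a,h)\}
&\le C_H\left\{9V_H+7776\,\frac{q_1(t)^2}{\kappa^2}E_H\right\},
\label{eq:upper}\\
\min_{0\le r\le n}\Rbar_X\{\widehat\beta_{\PCR}(r)\}
&\ge\frac{E_H}{4C_H(1+C_H\kappa)^2}.
\label{eq:lower}
\end{align}
\end{theorem}

\paragraph*{Relation to the original statement}
The hypotheses, the probability and the lower bound are those of
\citet[Theorem~4.4]{zhao2026a}, with values supplied for the constants. The
upper bound there is a constant depending on $C_H$ times
\[
V_H+\frac{E_H+V_H}{\kappa^2}
\left[q_1(t)^2+\frac{n}{d_1}\{1+q_2(t)\}\right],
\qquad
q_2(t)=\sqrt{\frac{n+t}{d_2}}+\frac{(n+t)\lambda_{h+1}^2}{T_2},
\]
where $d_2=T_2^2/T_4$. It follows from \eqref{eq:upper} because the additional
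terms are nonnegative.

\paragraph*{Proof architecture}
Proposition~\ref{prop:det} deduces both bounds from \eqref{eq:key} for every
design that satisfies
\begin{equation}
\tfrac12\Lambda_H\preceq S_H\preceq\tfrac32\Lambda_H,\qquad
\norm{K_T^{(1)}-aI_n}_{\op}\le w,\qquad
\norm{K_T^{(2)}}_{\op}\le w^2
\label{eq:event}
\end{equation}
with a small width $w$. Lemma~\ref{lem:net} verifies these conditions for
$w=9aq_1(t)$. The three statements below are by-products and are not used in
proving the theorem.

\begin{corollary}[Estimated floor]
\label{cor:plugin}
Let $\widehat a_h=(n-h)^{-1}\sum_{i>h}\widehat\mu_i$. In
Theorem~\ref{thm:main}, suppose that $q_1(t)\le\min(\kappa,1)/144$. Then, on
the same event, $(\widehat a_h,h)$ is admissible and
$\Rbar_X\{\widehat\beta_{\dPCR}(\widehat a_h,h)\}$ is at most four times the
right side of \eqref{eq:upper}.
\end{corollary}

\begin{corollary}[Separation with one tail condition]
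\label{cor:separation}
Take a sequence of models satisfying Assumption~\ref{ass:model} with $C_H$
fixed, $\beta_T^\star=0$, $E_H>0$ and $g_n\le3\lambda_h/8$. Suppose that
$\kappa$ stays bounded away from $0$ and $\infty$, and that $h/n$,
$q_1(\log n)$ and $V_H/E_H$ tend to zero. Then, for $a_0=a$ or
$a_0=\widehat a_h$,
\[
\frac{\Rbar_X\{\widehat\beta_{\dPCR}(a_0,h)\}}
{\min_r\Rbar_X\{\widehat\beta_{\PCR}(r)\}}
=O_{\Pp}\!\left\{\frac{V_H}{E_H}+q_1(\log n)^2\right\}=o_{\Pp}(1).
\]
\end{corollary}

These correspond to Corollaries~4.7 and~4.5 of \citet{zhao2026a}. The latter
also assumes $q_2(\log n)=O(1)$, which does not follow from the other
conditions. For example, a tail with one eigenvalue $n^{-1/2}$ and $n^4$
eigenvalues $n^{-3}$ has $q_1(\log n)\asymp n^{-1/2}$ and
$q_2(\log n)\asymp n$.

\begin{remark}[Arbitrary head spectrum]
\label{rem:condition}
The factor $C_H$ in \eqref{eq:upper} can be replaced by $1$. The upper bound
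therefore needs no restriction on $\lambda_1/\lambda_h$.
\end{remark}

\section{Discussion and limitations}
\label{sec:discussion}

\paragraph*{Why eigenvector perturbation is unnecessary}
The estimator applies the same matrix $U^\top$ to the response and to the
design. A rotation of the retained eigenspace changes $M$, but the true
coefficient still satisfies $U^\top y/\sqrt n=M\beta_H^\star+\xi$ exactly. It
is enough that $M$ stay far from singular, and $D=MM^\top+N$ shows this from
the eigenvalues alone.

\paragraph*{Scope}
The upper bound uses $r=h$, as does the original theorem. Its rate is the
original rate, since $T_4\le\lambda_{h+1}^2T_2$ implies
$(n/d_1)\{1+q_2(t)\}\le q_1(t)^2$. We have not optimized the constants. Zhao's
separate results on tail signal and on fixed aspect ratios are not treated
here.

\section{Conclusion}

The dPCR upper bound and the all-rank PCR lower bound both follow from
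$Me=\xi-N\theta$. Subtracting the floor makes $N$ small, and the square system
can be solved for $e$. Keeping the floor makes $N$ positive definite, and this
bounds $e$ away from zero at every rank.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Deterministic and concentration statements}
\label{app:statements}

\begin{proposition}[Both bounds for a fixed design]
\label{prop:det}
Fix $X$ and let $\lambda_1\le C_H\lambda_h$. Let $a,w>0$ be any numbers for
which \eqref{eq:event} holds, and put $\kappa=\lambda_h/a$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item If $w\le\lambda_h/8$, then $\widehat\mu_h-a\ge3\lambda_h/8$ and
\[
\Rbar_X\{\widehat\beta_{\dPCR}(a,h)\}
\le C_H\{9V_H+96(w/\lambda_h)^2E_H\}.
\]
\item If $w\le a/8$, then \eqref{eq:lower} holds.
\end{enumerate}
\end{proposition}

\begin{lemma}[Gaussian Gram matrices]
\label{lem:net}
Let $G\in\R^{k\times\ell}$ have independent $N(0,1)$ entries, and let
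$W\succeq0$ be a fixed diagonal matrix. For $t\ge0$, with probability at least
$1-2e^{-t}$,
\[
\norm{GWG^\top-\tr(W)I_k}_{\op}
\le9\bigl\{\norm W_F\sqrt{k+t}+\norm W_{\op}(k+t)\bigr\}.
\]
\end{lemma}

\subsection{Proofs of the two statements and of the theorem}
\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Use the notation of Section~\ref{sec:equation}. At every rank
$UU^\top\preceq I_n$, so
\begin{equation}
M^\top M\preceq S_H\preceq\tfrac32\Lambda_H.
\label{eq:M-upper}
\end{equation}

\emph{(i)} Take $(a_0,r)=(a,h)$, so that $\norm N_{\op}\le w$. We have
$K-aI_n\succeq X_HX_H^\top/n-wI_n$, and the top $h$ eigenvalues of
$X_HX_H^\top/n$ are those of $S_H$. Eigenvalue monotonicity gives
$\widehat\mu_h-a\ge\lambda_h/2-w\ge3\lambda_h/8$. Hence
$MM^\top=D-N\succeq(\lambda_h/4)I_h$. Since $M$ is square, $M^\top M$ has the
same eigenvalues as $MM^\top$, and therefore
\begin{equation}
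\Lambda_H\preceq C_H\lambda_hI_h\preceq4C_HM^\top M.
\label{eq:M-lower}
\end{equation}
The tail of the estimator is $\widehat\beta_T=X_T^\top U\theta/\sqrt n$. By
\eqref{eq:M-lower}, \eqref{eq:key} and $C_H\ge1$,
\begin{equation}
\begin{aligned}
\Risk(\widehat\beta)
=e^\top\Lambda_He+(U\theta)^\top K_T^{(2)}U\theta
&\le4C_H\norm{\xi-N\theta}^2+w^2\norm\theta^2\\
&\le C_H\bigl(8\norm\xi^2+9w^2\norm\theta^2\bigr).
\end{aligned}
\label{eq:pathwise}
\end{equation}
The vector $\xi$ has mean zero and $\E_\varepsilon\norm\xi^2=V_H$. From
$\theta=D^{-1}(M\beta_H^\star+\xi)$ and \eqref{eq:M-upper},
\[
9w^2\,\E_\varepsilon\norm\theta^2
\le9w^2\Bigl(\frac{8}{3\lambda_h}\Bigr)^2\Bigl(\frac32E_H+V_H\Bigr)
\le96\frac{w^2}{\lambda_h^2}E_H+V_H.
\]
Averaging \eqref{eq:pathwise} over $\varepsilon$ proves (i).

\emph{(ii)} Rank zero has risk $E_H$, so take $a_0=0$ and $r\ge1$. The
estimator is linear in $y$ and $\Risk$ is convex. By Jensen's inequality it
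suffices to treat $\varepsilon=0$, in which case $\xi=0$. Now
$N\succeq(7a/8)I_r$, while \eqref{eq:M-upper} gives
$\norm{\widehat\beta_H}^2=\norm{M^\top\theta}^2
\le\frac32C_H\lambda_h\norm\theta^2$. Taking the inner product of
\eqref{eq:key} with $-\theta$ yields
\begin{equation}
-\widehat\beta_H^\top e=\theta^\top N\theta
\ge\frac{7a}{8}\norm\theta^2
\ge\frac{\norm{\widehat\beta_H}^2}{2C_H\kappa}.
\label{eq:inner}
\end{equation}
By Cauchy--Schwarz, $\norm{\widehat\beta_H}\le2C_H\kappa\norm e$. Thus
$\norm{\beta_H^\star}\le\norm e+\norm{\widehat\beta_H}
\le2(1+C_H\kappa)\norm e$, and
\[
\Risk(\widehat\beta)\ge\lambda_h\norm e^2
\ge\frac{\lambda_h\norm{\beta_H^\star}^2}{4(1+C_H\kappa)^2}
\ge\frac{E_H}{4C_H(1+C_H\kappa)^2}.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Put $A=GWG^\top-\tr(W)I_k$. For a fixed unit vector $u$, we have
$u^\top Au=\sum_jW_{jj}(g_j^2-1)$ with $g=G^\top u\sim N(0,I_\ell)$. The tail
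bound for weighted chi-square sums \citep[Lemma~1]{laurent2000} gives, for
$x>0$,
\[
\Pp\bigl\{|u^\top Au|>2\norm W_F\sqrt x+2\norm W_{\op}x\bigr\}\le2e^{-x}.
\]
The unit sphere of $\R^k$ has a $1/4$-net $\mathcal N$ with at most $9^k$
points, and every symmetric $A$ satisfies
$\norm A_{\op}\le2\max_{u\in\mathcal N}|u^\top Au|$
\citep[Lemmas~5.2 and~5.4]{vershynin2012}. Take $x=\frac94(k+t)$ and a union
bound over $\mathcal N$. The failure probability is at most
$2\cdot9^ke^{-x}\le2e^{-t}$, because $\log9<9/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\[
w=9aq_1(t)
=\frac{9\sqrt{n+t}}{n}\bigl(\sqrt{T_2}+\lambda_{h+1}\sqrt{n+t}\bigr).
\]
The hypothesis on $q_1$ says that $w\le\min(\lambda_h,a)/8$. Apply
Lemma~\ref{lem:net} with $(G,W)$ equal to $(Z_H^\top,I_n/n)$,
$(Z_T,\Lambda_T/n)$ and $(Z_T,\Lambda_T^2/n)$, using
$T_4\le\lambda_{h+1}^2T_2$ in the last case. With probability at least
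$1-6e^{-t}$,
\begin{align*}
\norm{Z_H^\top Z_H/n-I_h}_{\op}&\le9r_H(t)\le\tfrac12,\\
\norm{K_T^{(1)}-aI_n}_{\op}&\le w,\\
\norm{K_T^{(2)}}_{\op}
&\le\frac{T_2+9\lambda_{h+1}\sqrt{T_2(n+t)}+9\lambda_{h+1}^2(n+t)}{n}\\
&\le\frac9n\bigl(\sqrt{T_2}+\lambda_{h+1}\sqrt{n+t}\bigr)^2\le w^2.
\end{align*}
Since $S_H=\Lambda_H^{1/2}(Z_H^\top Z_H/n)\Lambda_H^{1/2}$, these inequalities
give \eqref{eq:event}. Proposition~\ref{prop:det} now yields admissibility and
both bounds, with $96(w/\lambda_h)^2=7776\,q_1(t)^2/\kappa^2$.
\end{proof}

\subsection{Proofs of the by-products}

\begin{proof}[Proof of Corollary~\ref{cor:plugin}]
On \eqref{eq:event}, the matrix $K-aI_n$ is within $w$ in operator norm of a
positive semidefinite matrix of rank $h$. Eigenvalue monotonicity gives
$|\widehat\mu_i-a|\le w$ for $i>h$, so $|\widehat a_h-a|\le w$. Hence
\eqref{eq:event} holds with $(\widehat a_h,2w)$ in place of $(a,w)$. As
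$2w\le\lambda_h/8$, Proposition~\ref{prop:det}(i) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:separation}]
For large $n$, Theorem~\ref{thm:main} and Corollary~\ref{cor:plugin} apply with
$t=\log n$. On their event, of probability at least $1-6/n$, divide the upper
bounds by \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:condition}]
This refinement uses a constant bound on an angle, obtained by the residual
argument of \citet{davis1970}. In the setting of
Proposition~\ref{prop:det}(i), let the columns of $Q\in\R^{n\times h}$ be an
orthonormal basis for the range of $X_H$. From $(K-aI_n)U=UD$ we get
\[
(I_n-QQ^\top)U=(I_n-QQ^\top)(K_T^{(1)}-aI_n)UD^{-1}.
\]
The right side has operator norm at most $8w/(3\lambda_h)\le1/3$. Thus all
squared singular values of the square matrix $Q^\top U$, and of its transpose,
are at least $8/9$. Since $M=(U^\top Q)Q^\top X_H/\sqrt n$, it follows that
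$M^\top M\succeq\frac89S_H\succeq\frac14\Lambda_H$. Use this in place of
\eqref{eq:M-lower}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bai(2003)]{bai2003}
J.~Bai. Inferential theory for factor models of large dimensions.
\emph{Econometrica}, 71:135--171, 2003.

\bibitem[Bartlett et~al.(2020)]{bartlett2020}
P.~L. Bartlett, P.~M. Long, G.~Lugosi, and A.~Tsigler. Benign overfitting in
linear regression. \emph{Proceedings of the National Academy of Sciences},
117:30063--30070, 2020.

\bibitem[Davis and Kahan(1970)]{davis1970}
C.~Davis and W.~M. Kahan. The rotation of eigenvectors by a perturbation.~III.
\emph{SIAM Journal on Numerical Analysis}, 7:1--46, 1970.

\bibitem[Dicker and Foster(2013)]{dicker2013}
L.~H. Dicker and D.~P. Foster. One-shot learning and big data with $n=2$. In
\emph{Advances in Neural Information Processing Systems 26}, 2013.

\bibitem[Fan and Liao(2022)]{fan2022}
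J.~Fan and Y.~Liao. Learning latent factors from diversified projections and
its applications to over-estimated and weak factors. \emph{Journal of the
American Statistical Association}, 117:909--924, 2022.

\bibitem[Hucker and Wahl(2023)]{hucker2023}
L.~Hucker and M.~Wahl. A note on the prediction error of principal component
regression in high dimensions. \emph{Theory of Probability and Mathematical
Statistics}, 2023. arXiv:2212.04959.

\bibitem[Kim et~al.(2026)]{kim2026}
J.~Kim, H.~Fu, P.~Bartlett, J.~D. Lee, and J.~Wu. Principal component
regression dominates all monotone spectral filters for linear regression.
arXiv:2609.39440, 2026.

\bibitem[Laurent and Massart(2000)]{laurent2000}
B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by
model selection. \emph{Annals of Statistics}, 28:1302--1338, 2000.

\bibitem[Tsigler and Bartlett(2023)]{tsigler2023}
A.~Tsigler and P.~L. Bartlett. Benign overfitting in ridge regression.
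\emph{Journal of Machine Learning Research}, 24(123):1--76, 2023.

\bibitem[Vershynin(2012)]{vershynin2012}
R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices.
In \emph{Compressed Sensing: Theory and Applications}, pages 210--268.
Cambridge University Press, 2012.

\bibitem[Yata and Aoshima(2012)]{yata2012}
K.~Yata and M.~Aoshima. Effective PCA for high-dimension, low-sample-size data
with noise reduction via geometric representations. \emph{Journal of
Multivariate Analysis}, 105:193--215, 2012.

\bibitem[Zhao(2026a)]{zhao2026a}
P.~Zhao. De-floored principal component regression: When rank selection alone
is insufficient for prediction. arXiv:2607.16638, 2026.

\bibitem[Zhao(2026b)]{zhao2026b}
P.~Zhao. Beyond negative-ridge endpoints: Mixed-sign spectral regularization
via negative-shifted gradient descent. arXiv:2607.22474, 2026.

\end{thebibliography}

\end{document}
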